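# Mixing Few Placements: Small Supports in the Controller Placement Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the controller placement game, a defender puts $k$ controllers on an $n$-vertex graph while an attacker deletes $\ell$ vertices. The defender earns the number of remaining vertices that can reach a remaining controller. If $k\le\ell<n$, the defender has to randomize, and optimal play can require exponentially many pure strategies. In this regime, we ask how many pure strategies are needed to come within $\varepsilon(n-\ell)$ of the value of the game, for a small fixed $\varepsilon>0$.

On graphs of bounded degree and on graphs that exclude a fixed minor, $O(\ell/k)$ placements suffice, whereas $\ell/k$ placements cannot guarantee any positive payoff. On arbitrary graphs, $O(\min\{\ell,(\ell/k)^2\log 2k\})$ placements and $O(\ell)$ attacks suffice. If $\ell/k$ is bounded and at least 2, cliques give matching lower bounds, so the worst case is $\Theta(\log 2k)$ placements but $\Theta(k)$ attacks.

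## 1 Introduction

In the *I cut, you choose* procedure, the chooser has no use for randomness, since the pieces are on the table when the choice is made. This changes if the chooser has to point at the cake before the cuts are revealed. A predictable choice can then be exploited, and one may ask how unpredictable the chooser has to be.

The controller placement game of Fortz, Mycek, Pióro, and Tomaszewski [6] is a game of this kind on a graph. The attacker cuts the graph by deleting $\ell$ vertices, and the defender receives the components that contain one of $k$ controllers. Gutowski, Junosza-Szaniawski, Lauerbach, and Wolff [8] drew the connection to cake cutting and classified the complexity of several variants. If $k\le\ell$, any single placement can be deleted entirely, so the defender must mix placements.

Mixed strategies for this game are computed by column generation [12], which adds pure strategies one at a time. Gutowski et al. note that this can work well when few pure strategies are relevant. They also note an obstacle: on the clique $K_{2k}$ with $\ell=k$, optimal play uses all $\binom{2k}{k}$ strategies of each player. We ask what is left of this obstacle once a small error is allowed. How many placements, and how many attacks, have to be mixed?

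**Our Contribution.** We assume $k\le\ell<n$. Payoffs lie between $0$ and $n-\ell$, and we allow an error of $\varepsilon(n-\ell)$. In this summary, $\varepsilon\le 1/20$ is fixed.

If the defender mixes at most $\ell/k$ placements, a single attack deletes all of them. We show that, on graphs of bounded degree and on graphs that exclude a fixed minor, $O(\ell/k)$ placements already suffice for nearly optimal play (Theorem 11). This is tight on grids. If moreover $\ell=O(k)$ and $\ell\le n/2$, the attacker also needs only constantly many strategies on these graphs (Theorem 12).

On arbitrary graphs, $O(\min\{\ell,(\ell/k)^2\log 2k\})$ placements suffice (Theorem 4). For $k\le\ell/2$, as many as $\Omega((\ell/k)\log 2k)$ can be necessary (Theorem 5). The attacker needs only $O(\ell)$ attacks (Theorem 8). Both upper bounds are tight for $k=1$, and also when $\ell/k$ is bounded and at least 2 (Theorems 5 and 9). In the latter case, the needs of the two players differ exponentially. The examples for that case are cliques in which the attacker spares only a few vertices.

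We also show that $\mathrm{poly}(\ell/\varepsilon)$ placements guarantee a $(1-\varepsilon)$-fraction of the value, however small the value is (Theorem 6). All upper bounds are existence statements, and we do not claim that the strategies can be found efficiently. Statements marked (⋆) are proved in the appendix.

**Related Work.** Althöfer [2] and Lipton and Young [10] showed that, in every zero-sum game, a support logarithmic in the number of opposing strategies suffices. Here this gives $O(\ell\log n)$ placements and $O(k\log n)$ attacks. Afiouni, Černý, Ling, and Kroer [1] compute strategies of prescribed support size in other security games, and observe experimentally that small supports lose little.

The closest structural results concern detection sets, which were introduced by Kleinberg [9]. Feige and Mahdian [5] showed that the components obtainable by deleting $\ell$ vertices form a set system of VC-dimension $O(\ell)$. Standard sampling arguments turn this into a bound of $O(\ell\log 2k)$ placements. For the defender, independence of $n$ is therefore implicit in earlier work. Our point is that the number of placements *decreases* with $k$. For $k=\ell$, we improve $O(k\log k)$ to $O(\log k)$ in general and to $O(1)$ on planar graphs.

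Our main structural tool is the balanced crown decomposition of Casel, Friedrich, Issac, Niklanovits, and Zeif [3]. We also use important separators [4, 11]. The lower bound for placements on cliques adapts the argument of Radhakrishnan and Ta-Shma [13] for dispersers.

## 2 Preliminaries

Throughout, $G$ is a graph with vertex set $V$ and $n$ vertices, $1\le k\le\ell<n$, and $0<\varepsilon\le1/20$. We put
$$m=n-\ell\qquad\text{and}\qquad r=\ell/k .$$
For $C\subseteq V$, let $\partial C$ be the set of vertices outside $C$ that have a neighbor in $C$.

A *defense* is a set of at most $k$ vertices. Since further deletions never help the defender, we let an *attack* be a set of exactly $\ell$ vertices. The *components of an attack* $A$ are the vertex sets of the components of $G-A$. The payoff of the defender is
$$U(D,A)=\sum_C |C|\cdot[D\cap C\ne\emptyset]\in[0,m],$$
where $C$ ranges over the components of $A$. We extend $U$ to mixed strategies by taking expectations, and we write $\mathrm{val}$ for the value of the game.

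The *size* of a mixed strategy is the cardinality of its support. A mixed defense $p$ is *$\varepsilon$-optimal* if $U(p,A)\ge\mathrm{val}-\varepsilon m$ for every attack $A$. A mixed attack $q$ is *$\varepsilon$-optimal* if $U(D,q)\le\mathrm{val}+\varepsilon m$ for every defense $D$.

We use Hoeffding's inequality and the fact that, for $a\ge b$, a set of at most $a$ elements has at most $(ea/b)^b$ subsets of size at most $b$.

**Decompositions.** For a weight function $x$ on $V$, let $x(F)=\sum_{v\in F}x(v)$.

**Lemma 1** (Casel et al. [3, Theorem 7]). *Let $x\colon V\to\mathbb R_{\ge0}$ and $\eta>0$. Then $V$ can be partitioned into a set $H$ of* hubs *and connected sets, called* cells*, each of which is a* body cell *or a* crown cell*, such that*

1. *every cell has weight at most $3\eta$,*
2. *every crown cell is a component of $G-H$, and*
3. *there are at most $N:=x(V)/\eta$ hubs and body cells in total.*

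The cited theorem assumes that $x$ and $\eta$ are positive and integral and that all components of $G$ have weight at least $\eta$. Lighter components can be declared crown cells. Real values follow by scaling and taking a limit, as $V$ has only finitely many partitions.

We call the hubs and the body cells *anchors*. We group the crown cells greedily into *bundles* of weight at most $6\eta$, all but one of which have weight more than $3\eta$. We will always have $N\ge2$, so there are at most $N$ bundles. A *block* is a body cell or a bundle.

An attack *touches* a set if it intersects it. Given an attack, let $T$ be the union of the touched blocks. Then
$$x(T)\le 6\eta\ell. \tag{1}$$
A component $C$ of the attack is *trivial* if it is a crown cell. Otherwise, its *core* is $C^\circ=C\setminus T$. Since cells are connected and all neighbors of a crown cell are hubs, we have the following.

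**Observation 2.** *Let $C$ be a nontrivial component of an attack. An untouched cell that meets $C$ is contained in $C$. An untouched crown cell is contained in $C$ if and only if it is adjacent to a hub of $C$. Hence $C^\circ$ is determined by the anchors contained in $C$ and the set of touched bundles. In particular, all attacks together have at most $4^N$ distinct cores.*

## 3 Mixed Defenses

Let $p$ be an optimal mixed defense, and let $D$ be drawn from $p$. We may assume that $|D|=k$. Given $\delta\in(0,1/2]$, we *perturb* $D$ by moving each controller, independently with probability $\delta$, to a uniformly random vertex. Our small strategy $\hat p$ is the uniform distribution on $s$ independent perturbed draws $D_1,\dots,D_s$.

For $F\subseteq V$, let $\mu(F)$ be the probability that $D$ misses $F$. Let $\tilde\mu(F)$ be the probability that a perturbed draw misses $F$, and let $\hat\mu(F)$ be the fraction of $D_1,\dots,D_s$ that miss $F$.

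**Lemma 3.** *For every $F\subseteq V$, we have $\tilde\mu(F)\le\min\{1,\mu(F)+\delta\}\cdot e^{-\delta k|F|/n}$.*

*Proof.* Let $y=|F|/n$ and condition on $D$. A controller outside $F$ ends outside $F$ with probability $1-\delta y$. A controller in $F$ does so with probability $\delta(1-y)\le\delta(1-\delta y)$. Thus $F$ is missed with probability at most $(1-\delta y)^k$, and with at most $\delta$ times this probability if $D$ meets $F$. ∎

We decompose $G$ with respect to the weights $x(v)=\Pr[v\in D]+k/n$. Then $x(V)=2k$, and for all $F\subseteq C\subseteq V$,
$$|C|\le \frac nk\,x(C)\qquad\text{and}\qquad \mu(F)\le\mu(C)+x(C\setminus F). \tag{2}$$
The *loss* of a component $C$ is $|C|(\hat\mu(C)-\mu(C))$. The losses of the components of $A$ sum to $U(p,A)-U(\hat p,A)$, which is at least $\mathrm{val}-U(\hat p,A)$. A trivial component $C$ satisfies $1-\mu(C)\le x(C)\le3\eta$. Hence the trivial components together lose at most $3\eta n$.

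We first ask how large $s$ has to be on an arbitrary graph.

**Theorem 4.** *Every graph has an $\varepsilon$-optimal mixed defense of size at most $\mathrm{poly}(1/\varepsilon)\cdot\min\{\ell,\ r^2\log 2k\}$.*

*Proof.* Let $\delta=\varepsilon/42$. Note that $r\log 2k=O(\min\{\ell,r^2\log2k\})$.

Suppose first that $n<2\ell$, and let $b=\min\{n,\lceil n/(\delta^2k)\rceil\}$. There are at most $(ek)^b$ sets $F$ with $|F|\le b$. By Hoeffding's inequality, some sample of size $O(\delta^{-4}r\log 2k)$ satisfies $\hat\mu(F)\le\tilde\mu(F)+\delta$ for all of them. By Lemma 3, a component with $|C|\le b$ then has $\hat\mu(C)\le\mu(C)+2\delta$. A larger component contains a set $F$ of size $b\ge n/(\delta^2k)$, so $\hat\mu(C)\le\hat\mu(F)\le e^{-1/\delta}+\delta\le2\delta$. The total loss is thus at most $2\delta m$.

From now on, let $n\ge2\ell$, so that $n\le 2m$. Put
$$M=4/\delta^2,\qquad \gamma=\delta/M,\qquad \eta=\gamma/r,$$
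and apply Lemma 1. Then $N=2\ell/\gamma$, and (1) gives $x(T)\le6\gamma k$. A nontrivial component $C$ is *heavy* if $x(C)>M$, and *light* otherwise.

The heavy components are served by the moved controllers. An attack has at most $2k/M=\delta^2k/2$ of them. By Observation 2, the list of their nonempty cores is determined by the touched bundles and a map from the anchors to $\{0,\dots,k\}$. So there are at most $(2k+2)^N$ such lists.

Fix a list and, for each $i\le s$, a union $F_i$ of cores from the list, such that $\sum_i|F_i|\ge\delta sn$. For each list, there are at most $2^{\delta^2ks/2}$ such choices. By Lemma 3, the probability that $D_i$ misses $F_i$ for every $i$ is at most $e^{-\delta^2ks}$. The probability that this happens for some list and some choice is at most
$$(2k+2)^N e^{-\delta^2ks/2}.$$
This is less than $1/2$ once $s\ge\mathrm{poly}(1/\delta)\cdot r\log2k$. Outside this event, the heavy components of every attack satisfy $\sum|C^\circ|\,\hat\mu(C^\circ)<\delta n$. By (2), they lose at most $\delta n+|T|\le7\delta n$.

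For the light components, we take a union bound over single components instead of whole attacks.

*Claim.* There is a family $\mathcal F$ of vertex sets with $\ln|\mathcal F|\le\mathrm{poly}(1/\delta)\cdot\min\{\ell,r^2\log2k\}$ that has the following property. For every attack, each light component $C$ contains a set $F(C)\in\mathcal F$ such that $\sum_{C\text{ light}}x(C\setminus F(C))\le9\gamma k$.

*Proof of the claim.* The family of all cores gives the bound in terms of $\ell$. For the other bound, we have to deal with crown cells that are adjacent to many components. To this end, we *mark* some crown cells. Initially, none is marked.

For a hub $h$, let $S_h$ be the union of the unmarked crown cells adjacent to $h$. Call $h$ *settled* if $x(S_h)\le M$. As long as some attack has more than $\gamma k/M$ light components that contain an unsettled hub, we mark all crown cells touched by this attack. Afterwards, every hub $h$ in a light component $C$ of this attack satisfies $S_h\subseteq C$, so it is settled and remains so. The number of rounds is therefore at most
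$$\Delta:=\frac{NM}{\gamma k}=\frac{2rM}{\gamma^2},$$
and at most $\Delta\ell$ cells get marked.

When the process has ended, call an unmarked crown cell *usable* if it is adjacent to at most $\Delta$ settled hubs, and *unusable* otherwise. Summing $x(S_h)$ over the settled hubs shows that the unusable cells have total weight at most $NM/\Delta=\gamma k$.

An *item* is an anchor, a marked cell, or a bundle, where items of different kinds count as distinct. As $N\le\Delta\ell$, there are at most $3\Delta\ell$ items. For a set $I$ of items, let $F_I$ be the union of

- the anchors and marked cells in $I$, and
- the usable cells that are adjacent to a hub in $I$ and do not lie in a bundle in $I$.

Fix an attack and a light component $C$ whose hubs are all settled. Let $I(C)$ consist of the anchors and marked cells contained in $C$, together with the bundles that contain a touched usable cell adjacent to a hub of $C$. Every usable cell in $F_{I(C)}$ is untouched, so $F_{I(C)}\subseteq C$ by Observation 2. By the same observation, $F_{I(C)}$ contains every vertex of $C^\circ$ that is not in an unusable cell.

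Each anchor and each marked cell occurs in at most one set $I(C)$. Each of the at most $\ell$ touched usable cells contributes its bundle to at most $\Delta$ of these sets. Thus $\sum_C|I(C)|\le3\Delta\ell$. Let
$$b=\left\lceil\frac{3\Delta\ell M}{\gamma k}\right\rceil=\left\lceil\frac{6r^2M^2}{\gamma^3}\right\rceil\qquad\text{and}\qquad\mathcal F=\{F_I:|I|\le b\}.$$
There are at most $bk$ items, so $|\mathcal F|\le(ek)^b$.

At most $\gamma k/M$ light components contain an unsettled hub, and at most $\gamma k/M$ others have $|I(C)|>b$. These components have total weight at most $2\gamma k$, and for them we put $F(C)=\emptyset$. For the rest, we put $F(C)=F_{I(C)}$. The uncovered weight is at most $2\gamma k+x(T)+\gamma k\le9\gamma k$. This proves the claim.

If $s\ge\delta^{-2}\ln(2|\mathcal F|)$, then with probability at least $3/4$ every $F\in\mathcal F$ satisfies $\hat\mu(F)\le\tilde\mu(F)+\delta$. In this case, Lemma 3 and (2) give, for every light component $C$,
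$$\hat\mu(C)\le\hat\mu(F(C))\le\mu(C)+x(C\setminus F(C))+2\delta .$$
Since $|C|\le Mn/k$, the light components lose at most $(Mn/k)\cdot9\gamma k+2\delta n=11\delta n$.

Hence some sample of the stated size serves both the heavy and the light components. Including the trivial components, it loses at most $21\delta n\le\varepsilon m$ against every attack. ∎

Next, we ask how many placements are unavoidable.

**Theorem 5.**

(a) *On every graph, a mixed defense of size at most $r$ has payoff $0$ against some attack. On the $2\ell\times2\ell$ grid, every $\varepsilon$-optimal mixed defense has size more than $r$.*

(b) *If $k\le\ell/2$, there is a clique on which every $\varepsilon$-optimal mixed defense has size $\Omega(r\log2k)$.*

*Proof.* (a) The union of at most $r$ defenses has at most $\ell$ vertices, so it can be deleted. In the grid, every attack misses at least half of the rows and at least one column. It therefore leaves a component of size at least $n/2$. A uniformly random controller shows that $\mathrm{val}\ge n/4>\varepsilon m$.

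(b) If $k<84^2$, take $K_{2\ell}$. Here $\mathrm{val}\ge m/2$, and the bound follows from the first part of (a).

Otherwise, let $m=\lceil6r\rceil\le7r$, and take the clique on $n=\ell+m\le2\ell$ vertices. A uniformly random $k$-set misses a given $m$-set with probability at most $e^{-km/n}\le e^{-3}<1/20$. So an $\varepsilon$-optimal mixed defense guarantees more than $9m/10$.

Let $D_1,\dots,D_s$ be the support of such a defense. For $I\subseteq\{1,\dots,s\}$, let $P(I)$ be the total probability of the $D_i$ with $i\in I$. Call a vertex *good* if it is defended with probability at most $3/4$ and lies in at most $6sk/n$ of the sets $D_i$. As $k\le n/2$, Markov's inequality gives at least $n-2n/3-n/6=n/6$ good vertices.

Choose $I$ uniformly at random. A good vertex avoids all $D_i$ with $i\in I$ with probability at least $2^{-6sk/n}$. Conditioned on this, $I$ is a uniformly random subset of an index set of total probability at least $1/4$. By complementation, $P(I)\ge1/8$ then holds with probability at least $1/2$.

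Consequently, there is an $I$ with $P(I)\ge1/8$ such that at least $(n/12)\,2^{-6sk/n}$ vertices avoid all $D_i$ with $i\in I$. If there were $m$ such vertices, the attack that spares exactly those would limit the payoff to $7m/8$, a contradiction. Therefore
$$2^{6sk/n}>\frac{n}{12m}\ge \frac{k}{84}\ge\sqrt k,$$
which gives $s>(r/12)\log_2k$. ∎

An additive guarantee says nothing when the value is much smaller than $m$. The size of the graph plays no role in that case either.

**Theorem 6 (⋆).** *Every graph has a mixed defense of size $\mathrm{poly}(\ell/\varepsilon)$ whose payoff against every attack is at least $(1-\varepsilon)\,\mathrm{val}$.*

## 4 Mixed Attacks

We now sample from an optimal mixed attack $q$. To limit the influence of large components, the analysis gives the defender $t=\lfloor\delta k\rfloor$ extra controllers at random positions, where $\delta\in(0,1/2]$. Let
$$w(C)=|C|\Bigl(1-\frac{|C|}{n}\Bigr)^t\le\frac{n}{t+1}\le\frac{n}{\delta k}.$$
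Given attacks $A_1,\dots,A_s$, let $W(D,i)$ be the sum of $w(C)$ over the components $C$ of $A_i$ that meet $D$. For a function $f(D,i)$, let
$$\mathrm{Rad}(f)=\mathbb E\,\max_D\frac1s\sum_{i=1}^s\sigma_if(D,i),$$
where the $\sigma_i$ are independent uniform signs. This quantity is subadditive in $f$. Massart's lemma [14, Chapter 26] gives $\mathrm{Rad}(f)\le n\sqrt{2\ln K/s}$ if $f$ takes values in $[0,n]$ and there are at most $K$ distinct vectors $f(D,\cdot)$.

**Lemma 7.** *Suppose that $\mathrm{Rad}(W)\le\beta$ for every sequence of $s$ attacks. Then there is a mixed attack $\hat q$ of size at most $s$ such that $U(D,\hat q)\le\mathrm{val}+\delta n+2\beta$ for every defense $D$.*

*Proof.* Let $R$ consist of $t$ independent uniformly random vertices, and let $\tilde U(D,A)=\mathbb E\,U(D\cup R,A)\ge U(D,A)$. A random subset of $D\cup R$ of size $\min\{k,|D\cup R|\}$ is a defense, and it retains each vertex with probability at least $1/(1+\delta)$. Hence $\tilde U(D,q)\le(1+\delta)\,\mathrm{val}\le\mathrm{val}+\delta n$.

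Let $\hat q$ be uniform on $s$ independent draws $A_1,\dots,A_s$ from $q$. The difference $\tilde U(D,A_i)-W(D,i)=\sum_C(|C|-w(C))$ does not depend on $D$. So the symmetrization inequality [14, Chapter 26] gives
$$\mathbb E\max_D\bigl(\tilde U(D,\hat q)-\tilde U(D,q)\bigr)\le2\,\mathbb E\,\mathrm{Rad}(W)\le2\beta .$$
Some sample attains this bound. ∎

**Theorem 8.** *Every graph has an $\varepsilon$-optimal mixed attack of size $O(\ell/\varepsilon^4)$.*

*Proof.* If $n<2\ell$, there are fewer than $4^\ell$ defenses, and $O(\ell/\varepsilon^2)$ draws from $q$ suffice by Hoeffding's inequality. So let $n\ge2\ell$. By Lemma 7, it is enough to show that $\mathrm{Rad}(W)=O(\delta n)$ for $s=\lceil\ell/\delta^4\rceil$, and to let $\delta$ be a small constant times $\varepsilon$.

Fix $A_1,\dots,A_s$, and let $x(v)$ be the fraction of these attacks that contain $v$. Then $x(V)=\ell$, and a set $Q$ is touched by at most an $x(Q)$-fraction of the attacks. Apply Lemma 1 with $\eta=\delta^2$, and *mark* the crown cells of weight more than $\delta^4/r$. There are at most $\ell/\delta^2$ hubs, and at most $2kr^2/\delta^4$ body cells and marked cells.

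The *signature* of a defense $D$ consists of

- the hubs that are in $D$ or are adjacent to an unmarked crown cell that meets $D$, and
- the at most $k$ body cells and marked cells that meet $D$.

The number of signatures is at most $2^{\ell/\delta^2}(2er^2/\delta^4)^k=e^{O(\ell/\delta^2)}$. We say that $D$ *selects* a nontrivial component if this component contains a hub or a cell of the signature.

Write $W=W_1+W_2+W_3$. Here $W_1$ sums $w$ over the selected components, $W_2$ sums $w$ over the trivial components that meet $D$, and $W_3$ is the remainder. As $W_1$ depends on $D$ only through the signature, Massart's lemma gives $\mathrm{Rad}(W_1)=O(\delta n)$. Since the crown cells $Q$ are disjoint,
$$\mathrm{Rad}(W_2)\le\sum_Q|Q|\cdot\mathbb E\,\Bigl|\frac1s\sum_i\sigma_i\,[Q\text{ is a component of }A_i]\Bigr|\le\frac n{\sqrt s}. \tag{3}$$

To bound $W_3$, fix $D$. Suppose that a nontrivial component contains a vertex $v\in D$ but is not selected. By Observation 2, $v$ lies in a touched cell. On average over $i$, this applies to at most $3\delta^2k$ vertices of $D$.

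Conversely, a selected component that misses $D$ contains a hub $h\notin D$ of the signature. For each such hub, fix an adjacent unmarked crown cell that meets $D$. This cell must be touched, since otherwise it would lie in the component. On average over $i$, this applies to at most $|H|\delta^4/r\le\delta^2k$ hubs.

Thus $\frac1s\sum_i|W_3(D,i)|\le4\delta^2k\cdot n/(\delta k)$ for every $D$, and $\mathrm{Rad}(W_3)\le4\delta n$. ∎

Can the attacker, like the defender, make do with fewer strategies when $k$ is comparable to $\ell$? In general, the answer is no.

**Theorem 9.**

(a) *If $k\le\ell/2$, every $\varepsilon$-optimal mixed attack on $K_{\ell+1}$ has size more than $k$.*

(b) *If $k=1$, there is a bipartite graph with $n\ge2\ell$ on which every $\varepsilon$-optimal mixed attack has size more than $\ell/2$.*

*Proof.* (a) Here $m=1$ and $\mathrm{val}=k/(\ell+1)<1/2$. Against at most $k$ attacks, defending the spared vertices yields payoff $1$.

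(b) Take an independent set $X$ of $\ell+1$ vertices. Let $a=\lfloor(\ell+1)/2\rfloor\ge\ell/2$ and $\alpha=a/(\ell+1)\in[1/3,1/2]$. For each $a$-subset of $X$, add $\tau>a\ell$ new vertices with this neighborhood. Let $B$ be the number of new vertices. Then $m=B+1$, and every vertex of $X$ has degree $\alpha B$. Deleting all of $X$ except for one random vertex shows that $\mathrm{val}\le\alpha^2B+1$.

Now consider at most $a$ attacks. Each spares a vertex of $X$. Choose one such vertex per attack. As $\tau>a\ell$, some new vertex is adjacent to all chosen vertices and is spared by all the attacks. A controller there earns at least $\alpha B-\ell$ against each of them. This exceeds the value by at least $2B/9-\ell-1$, which is more than $\varepsilon m$ for large $\tau$. ∎

## 5 Restricted Graph Classes

For a positive integer $d$, call $G$ *$d$-sparse* if its maximum degree is at most $d$, or if every minor of $G$ has at most $d$ times as many edges as vertices. Planar graphs are 3-sparse, and graphs of treewidth at most $d$ are $d$-sparse. Graphs that exclude a fixed minor are $d$-sparse for some $d$ depending on that minor.

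On these graphs, the cores admit a much shorter description.

**Lemma 10 (⋆).** *Let $G$ be $d$-sparse, and apply Lemma 1 with $N\ge\ell$. The crown cells can be regrouped into bundles of weight at most $6\eta$, and every nonempty core $F$ can be given a positive integer* cost *$c(F)$, such that, for some $K=O_d(N)$,*

1. *for every integer $J\ge1$, at most $K\cdot8^J$ cores have cost at most $J$, and*
2. *the nonempty cores of any single attack have total cost at most $K$.*

This lets us match the lower bound of Theorem 5(a).

**Theorem 11.** *Every $d$-sparse graph has an $\varepsilon$-optimal mixed defense of size $O_d(r/\varepsilon^8)$.*

*Proof.* Suppose first that $m<\varepsilon n/(4d)$, and let the attacker spare a uniformly random $m$-set. Every surviving vertex is a spared controller or an endpoint of a spared edge. As $G$ has at most $dn$ edges,
$$\mathrm{val}\le \frac{km}{n}+2dn\Bigl(\frac mn\Bigr)^2\le\frac{km}{n}+\frac{\varepsilon m}{2}.$$
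Order $V$ cyclically, and mix $\lceil2/\varepsilon\rceil$ consecutive intervals of $k$ vertices uniformly. Every vertex is then defended with probability at least $k/n-\varepsilon/2$, so this defense is $\varepsilon$-optimal.

Now let $m\ge\varepsilon n/(4d)$. We use the sample and the weights of Section 3 with $\delta=\varepsilon^2/(68d)$ and $\eta=\delta^2/r$, and we apply Lemma 10. Then $K=O_d(\ell/\delta^2)$ and $x(T)\le6\delta^2k$. For a core $F$, define
$$a_F=\frac{\delta k|F|}{2n},\qquad \nu_F=(\mu(F)+\delta)\,e^{-a_F},\qquad X_F=s\,a_F\,(\hat\mu(F)-\nu_F).$$
Note that $X_\emptyset=0$. Lemma 3 gives $\tilde\mu(F)\le\nu_Fe^{-a_F}$, and hence
$$\mathbb E\,e^{X_F}=\bigl(1+\tilde\mu(F)(e^{a_F}-1)\bigr)^se^{-sa_F\nu_F}\le\exp\bigl(s\nu_F(1-e^{-a_F}-a_F)\bigr)\le1 .$$
Summing over all nonempty cores, we obtain
$$\mathbb E\sum_Fe^{X_F-3c(F)}\le K\sum_{J\ge1}(8/e^3)^J<K .$$
Fix a sample for which this sum is at most $K$. We have $X_F\le3c(F)+e^{X_F-3c(F)}$, and the nonempty cores of an attack are distinct. So the nontrivial components of every attack satisfy
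$$\sum_C X_{C^\circ}\le4K. \tag{4}$$

Let $C$ be a nontrivial component with core $F$. Then
$$|C|\,\hat\mu(C)\le|C\setminus F|+|F|\,\hat\mu(F)=|C\setminus F|+|F|\,\nu_F+\frac{2n}{\delta ks}X_F .$$
Moreover, $|F|e^{-a_F}=\frac{2n}{\delta k}\,a_Fe^{-a_F}\le \frac{n}{\delta k}$. Together with (2), this gives
$$|F|\,\nu_F\le|C|(\mu(C)+\delta)+\frac n{\delta k}\,x(C\setminus F)\qquad\text{and}\qquad|C\setminus F|\le\frac n{\delta k}\,x(C\setminus F).$$
By (4), the nontrivial components therefore lose at most
$$\delta n+\frac{2n}{\delta k}\,x(T)+\frac{8Kn}{\delta ks}.$$
For $s=\lceil8K/(\delta^2k)\rceil=O_d(r/\delta^4)$, this is at most $14\delta n$. The trivial components lose at most $3\delta n$. Finally, $17\delta n=\varepsilon^2n/(4d)\le\varepsilon m$. ∎

The same lemma bounds the number of attacks in terms of the ratio $r$.

**Theorem 12 (⋆).** *If $\ell\le n/2$, every $d$-sparse graph has an $\varepsilon$-optimal mixed attack of size $2^{O_d(r/\varepsilon^4)}$.*

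For bounded treewidth, even the dependence on $r$ disappears.

**Corollary 13.** *If $G$ has treewidth at most $d$ and $\ell\le n/2$, both players have $\varepsilon$-optimal strategies whose size is bounded in terms of $d$ and $\varepsilon$.*

*Proof.* If $r\le4(d+1)/\varepsilon$, apply Theorems 11 and 12. Otherwise, $j=\lfloor\ell/(d+1)\rfloor\ge2k/\varepsilon$. In a rooted tree decomposition, repeatedly delete a lowest bag whose subtree covers more than $n/j$ remaining vertices, and set these vertices aside. After at most $j$ steps, all components have size at most $n/j$. So some attack limits the payoff to $kn/j\le\varepsilon m$. This attack is $\varepsilon$-optimal, and so is every defense. ∎

## 6 Open Problems

On general graphs with $k\le\ell/2$, the worst-case number of placements lies between $\Omega(r\log2k)$ and $O(r^2\log2k)$. Are cliques the worst case for all such $k$ and $\ell$? We also do not know whether the logarithmic factor, or the lower bound of $k$ attacks, persists when $\ell\le n/2$.

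For relative error, we only have the polynomial bound of Theorem 6. Do $O_\varepsilon(\ell/k)$ placements guarantee a $(1-\varepsilon)$-fraction of the value on planar graphs? By Theorem 5(a), this would be optimal on every single instance.

Finally, it remains open whether some variant of column generation finds small nearly optimal strategies in few iterations.

## Appendix: Full Proofs

**Proof of Theorem 6.** We first find a set $X$ of at most $2\ell+1$ vertices that meets a largest component of every attack. Let $A_0$ be an attack whose largest component is as small as possible, and let $z$ be the size of this component. Then no $\ell$ vertices hit all connected sets of size $z$. Take a minimal family of such sets that cannot be hit by $\ell$ vertices. By minimality, it is hit by a set $X_1$ of at most $\ell+1$ vertices. Put $X=A_0\cup X_1$.

A component of size more than $z$ meets $A_0$. If an attack has no such component, it still misses a member of the family. This member is then a largest component, and it meets $X_1$.

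Let $\delta=\varepsilon/9$ and $L=|X|\,\mathrm{val}/\delta$. With probability $\delta$, our defense puts one controller on a uniformly random vertex of $X$. This alone earns at least $\mathrm{val}$ against any attack with a component larger than $L$. With probability $1-\delta$, we play $\hat p$ as in Section 3, but without perturbation. It remains to bound the loss of $\hat p$ against attacks whose components all have size at most $L$.

Let $\theta=\delta^2/(k|X|)$, so that $\theta kL=\delta\,\mathrm{val}$. Apply Lemma 1 with the weights of Section 3 and $\eta=\theta/\ell$. Then $N=\mathrm{poly}(\ell/\varepsilon)$ and $x(T)\le6\theta$.

For an attack $A$ as above, let $g_A(D)\in[0,kL]$ be the total size of the trivial components that lie in untouched bundles and meet $D$. The function $g_A$ is determined by $A\cap H$ and the touched bundles, so there are at most $4^N$ such functions. By Hoeffding's inequality, some sample of size $O(N^3/\theta^2)$ has the following two properties:

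- every core $F$ satisfies $\hat\mu(F)\le\mu(F)+\theta/N$;
- the sample mean of every $g_A$ is at least its expectation minus $\theta kL$.

By (2), a nontrivial component $C$ loses at most $L\,x(C\cap T)$, plus $L\theta/N$ if its core is nonempty. At most $N$ components have a nonempty core, since such a core contains an anchor. A trivial component $C\subseteq T$ loses at most $L\,x(C)$. The other trivial components together lose at most $\theta kL$.

The total loss is thus at most $6\theta L+\theta L+\theta kL\le8\delta\,\mathrm{val}$. So our defense earns at least $(1-\delta)(1-8\delta)\,\mathrm{val}\ge(1-\varepsilon)\,\mathrm{val}$. ∎

**Proof of Lemma 10.** We first show that the crown cells have only $O_d(N)$ distinct neighborhoods. This is clear for maximum degree $d$. In the other case, we use a standard argument (see, e.g., [7]). Start with the edgeless graph on $H$ and go through one crown cell per neighborhood. If the neighborhood is not yet a clique, add one of its missing edges. The resulting graph is a minor of $G$. It therefore has at most $d|H|$ edges and is $2d$-degenerate, so it has at most $4^d|H|+1$ cliques. Every neighborhood added an edge or is one of these cliques.

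Now form the bundles greedily, separately for each neighborhood. Call the hubs and the blocks *atoms*. They partition $V$, and their number is $K_0=O_d(N)$.

Let $C$ be a nontrivial component of an attack. We claim that an atom that meets $C$ and avoids $\partial C$ is contained in $C$. This is clear for hubs and body cells. For a bundle, a cell that meets $C$ is contained in $C$, and so it is adjacent to a hub of $C$. All cells of the bundle are adjacent to this hub and avoid $\partial C$. Hence they are all contained in $C$, as claimed.

Since $\partial C$ is part of the attack, the claim shows that $C^\circ$ is the union of the atoms contained in $C$. For a nonempty core $F$, let $\alpha(F)$ be its number of atoms, and define
$$c(F)=\alpha(F)+2\min|\partial C|,$$
where the minimum is over all nontrivial components $C$, of any attack, whose core is $F$.

*Total cost.* An attack has at most $K_0$ components with a nonempty core. Their boundaries have total size at most $d(\ell+K_0)$. This follows from the degree bound or from contracting each of these components to a vertex. So the total cost is at most $K:=K_0+2d(\ell+K_0)=O_d(N)$.

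*Counting.* We use the bound on important separators [4, 11] in the following form. For nonadjacent vertices $v,u$ of a graph and an integer $J$, there is a family of at most $4^J$ vertex separators between $v$ and $u$, each of size at most $J$, with this property: for every $v$–$u$ separator $S$ of size at most $J$, the family has a member $S^*$ such that the component of $v$ after deleting $S^*$ contains the component of $v$ after deleting $S$.

Choose a set $Z$ with exactly one vertex from each atom. Extend $G$ by a new vertex $u$ and, for each $z\in Z$, by a path $z,z',u$ with a new vertex $z'$.

Let $F$ be a core with $c(F)\le J$, let $C$ attain the minimum in the definition of $c(F)$, and pick $v\in F\cap Z$. By the claim above, $|C\cap Z|\le\alpha(F)+|\partial C|$. Therefore
$$S=\partial C\cup\{z':z\in C\cap Z\}$$
is a $v$–$u$ separator of size at most $J$, and the component of $v$ after deleting it is $C$. The corresponding separator $S^*$ must contain $z'$ for every $z\in F\cap Z$. As $F$ is a union of atoms, it is determined by $F\cap Z$, and hence by a subset of $S^*$.

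There are at most $K_0$ choices for $v$, at most $4^J$ for $S^*$, and at most $2^J$ for the subset. This gives at most $K\cdot8^J$ cores. ∎

**Proof of Theorem 12.** As in the proof of Theorem 8, we fix $A_1,\dots,A_s$, use the same weights $x$ and $\eta=\delta^2$, and show that $\mathrm{Rad}(W)=O(\delta n)$. Apply Lemma 10, so that $K=O_d(\ell/\delta^2)$. Let $J=\lceil K/(\delta^2k)\rceil=O_d(r/\delta^4)$, and let $\mathcal F$ be the family of nonempty cores of cost at most $J$.

For $F\in\mathcal F$, put $w_{F,i}=w(C)$ if $F$ is the core of a nontrivial component $C$ of $A_i$, and $w_{F,i}=0$ otherwise. Write $W=W_1+W_2+W_3$, where
$$W_1(D,i)=\sum_{F\in\mathcal F}w_{F,i}\,[D\cap F\ne\emptyset],$$
$W_2$ accounts for the trivial components, and $W_3$ is the remainder. By (3), $\mathrm{Rad}(W_2)\le n/\sqrt s$.

A component that contributes to $W_3$ has a core of cost more than $J$, or it contains a vertex of $D$ that lies in a touched block. Each attack has at most $K/J\le\delta^2k$ components of the first kind. On average over $i$, there are at most $6\delta^2k$ of the second kind. Hence $\mathrm{Rad}(W_3)\le7\delta n$.

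Finally, $\sum_Fw_{F,i}^2\le n^2/(\delta k)$ for every $i$. By the Cauchy–Schwarz inequality,
$$\mathrm{Rad}(W_1)\le\frac1s\sum_{F\in\mathcal F}\mathbb E\,\Bigl|\sum_i\sigma_iw_{F,i}\Bigr|\le\frac1s\sum_{F\in\mathcal F}\Bigl(\sum_iw_{F,i}^2\Bigr)^{1/2}\le n\sqrt{\frac{|\mathcal F|}{\delta ks}} .$$
As $|\mathcal F|\le K\cdot8^J$, this is at most $\delta n$ for $s=\lceil8^JK/(\delta^3k)\rceil=2^{O_d(r/\delta^4)}$. For this $s$, we also have $n/\sqrt s\le\delta n$. Since $n\le2m$, Lemma 7 with $\delta=\varepsilon/38$ completes the proof. ∎
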